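\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{Truncations of $R$-diagonal matrix models\\ and the hierarchy of Gaussian thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rescaled free compressions of an $R$-diagonal variable with finite variance obey the circular law. We determine how far this Gaussian behavior extends, in total variation, to the $n\times n$ matrix model $UDV$, where $U,V$ are independent Haar unitaries and $D$ is deterministic with $\Tr D^2=n$. For $m\to\infty$, $m\le n^{1-\delta}$, and every such $D$, we express the distance between the rescaled $m\times m$ truncation and a Ginibre matrix, up to $o(1)$, through free cumulants. The formula extends to $m=o(n)$ if $\limsup m\|D\|^2/n<1$. With at most $r$ distinct singular values ($r$ fixed), the distance tends to $1$ when $m\gg n^{1-1/(2r)}$, and an explicit example attains this bound. A finite variance alone does not guarantee Gaussian behavior at any positive power of $n$.
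\end{abstract}

\section{Introduction}

We study how large a truncation of a bi-unitarily invariant random matrix can be while it remains indistinguishable from a Gaussian matrix. The question is the finite-dimensional counterpart of a limit theorem in free probability. If $x$ is $R$-diagonal with $\varphi(|x|^2)=1$ and $P_s$ is a free projection of trace $1/s$, then the Brown measure of $\sqrt s\,P_sxP_s$ approaches the circular law as $s\to\infty$. Campbell, O'Rourke and Renfrew \cite{cor} studied these compressions for bounded $x$, and Kargin \cite{kargin} proved the theorem assuming only the second moment.

One motivation given in \cite{kargin} is that small truncations of Haar matrices have nearly Gaussian entries. For Haar matrices the precise range is known. Improving on \cite{del}, Jiang \cite{jiang06} showed that an $m\times m$ block of a Haar orthogonal matrix is asymptotically Gaussian in total variation when $m=o(\sqrt n)$, and that this order is sharp. See \cite{jiang09} for the unitary group and \cite{jiangma,stewart} for rectangular blocks. A Haar unitary is only one $R$-diagonal variable, and we are not aware of a sharp total variation threshold for the model below with any other choice of singular values.

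Throughout, $D=\mathrm{diag}(d_1,\dots,d_n)$ is deterministic, $d_j\ge0$, and $\sum_j d_j^2=n$. Let $U,V$ be independent Haar unitary matrices, and let $Y$ be the upper left $m\times m$ block of $X=\sqrt n\,UDV$. Thus $Y/\sqrt m$ is the matrix version of $\sqrt s\,P_sxP_s$ with $s=n/m$. Let $G$ be an $m\times m$ matrix of independent standard complex Gaussians, and put
\[
\TV(m)=\sup_{B}\big|\P(Y\in B)-\P(G\in B)\big|.
\]
Both $D$ and $m\le n$ depend on $n$, limits are taken as $n\to\infty$, and $\Phi$ is the standard normal distribution function.

We begin with a lower bound and an example that attains it.

\begin{theo}\label{theo_r}
Fix an integer $r\ge1$.
\begin{enumerate}
\item[(A)] If $D$ has at most $r$ distinct diagonal entries and $m/n^{1-1/(2r)}\to\infty$, then $\TV(m)\to1$.
\item[(B)] There are matrices $D$ with at most $r$ distinct diagonal entries such that
\[
\TV(m)\to 2\Phi\big(\tau^{2r}/\sqrt{8r}\big)-1\qquad\text{whenever } m/n^{1-1/(2r)}\to\tau\in[0,\infty).
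\]
\end{enumerate}
\end{theo}

The case $r=1$ is the Haar threshold $\sqrt n$. For $r=2$ the singular values in (B) are asymptotically the golden ratio and its inverse, in proportions $(5\mp\sqrt5)/10$, and the threshold is $n^{3/4}$.

Theorem \ref{theo_r} comes from a general formula for the distance. Let $\kappa_k$ be the free cumulant of order $2k$ of the measure $\frac1{2n}\sum_j(\delta_{d_j}+\delta_{-d_j})$, so that $\kappa_1=1$. Define
\begin{equation}\label{eq_defs}
a_k=n\Big(\frac mn\Big)^k\kappa_k,\qquad
\sigma^2=\sum_{k\ge2}\frac{a_k^2}{k}\in[0,\infty],\qquad
\theta_j=\frac mn\,d_j^2,\qquad \theta=\max_j\theta_j .
\end{equation}
Rescaled free compression multiplies $\kappa_k$ by $s^{1-k}$, so $a_k$ is $m$ times a cumulant of the compressed variable.

\begin{theo}\label{theo_main}
Let $m\to\infty$, and assume one of the following:
\begin{enumerate}
\item[(a)] $m\le n^{1-\delta}$ for some fixed $\delta\in(0,1)$;
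\item[(b)] $m=o(n)$ and $\limsup\theta<1$.
\end{enumerate}
Then
\begin{equation}\label{eq_main}
\TV(m)=2\Phi(\sigma/2)-1+o(1).
\end{equation}
In case (a), if $\liminf\theta\ge1$, then $\sigma\to\infty$ and $\TV(m)\to1$.
\end{theo}

In case (a) nothing is assumed about $D$ beyond its normalization. Sequences for which $m=n^{1-o(1)}$ and $\limsup\theta\ge1$ are not covered. The next result shows that no deterministic $D$ has Gaussian truncations of proportional size.

\begin{propo}\label{propo_linear}
If $\TV(m)\to0$, then $m=o(n)$.
\end{propo}

For a bounded $R$-diagonal $x$ with $\varphi(|x|^2)=1$, let $\kappa_k(x)$ be the free cumulant of order $2k$ of the symmetrized law of $|x|$. We say that $D$ \emph{models} $x$ if $\|D\|=O(1)$ and the empirical measure of the $d_j$ is within $O(1/n)$ of the law of $|x|$ in the $1$-Wasserstein distance. The quantiles of $|x|$, multiplied by a normalizing factor $1+O(1/n)$, have this property.

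\begin{coro}\label{coro_bounded}
Let $D$ model a bounded $R$-diagonal variable $x$ with $\varphi(|x|^2)=1$. If $x$ is circular, then $\TV(m)\to0$ if and only if $m=o(n)$. Otherwise, let $k\ge2$ be the least index with $\kappa_k(x)\ne0$. If $m/n^{1-1/k}\to\tau\in[0,\infty]$, then
\[
\TV(m)\to2\Phi\Big(\frac{|\kappa_k(x)|\,\tau^k}{2\sqrt k}\Big)-1 .
\]
Every $k\ge2$ occurs.
\end{coro}

The unbounded variables admitted in \cite{kargin} can do much worse. For Pareto singular values with index $\alpha\in(2,4)$, the threshold is $n^{1-2/\alpha}$; see Proposition \ref{propo_pareto}.

Several earlier results concern related models. Meckes and Meckes \cite{meckes} gave Wasserstein bounds for the Gaussian approximation of Hermitian matrices with prescribed eigenvalues. Ch\'etelat and Wells \cite{cw} found an infinite sequence of phase transitions for the Wishart density. Lognormal likelihood ratios below a critical spike, which corresponds here to $\theta=1$, are known in spiked Gaussian models \cite{omh,jo}.

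Our proof writes the likelihood ratio of $Y$ to $G$ as a quotient of two $m\times m$ determinants. Such determinantal forms, and their relation to the Hankel transform, are familiar from polynomial ensembles \cite{kks,fkk}. The main task is to find a basis in which the numerator is a Hilbert--Schmidt perturbation of the denominator. We construct all $m$ basis functions at once from a kernel in two variables, whose asymptotics require only a four-dimensional saddle point integral. Free cumulants enter through the critical value, as they do for rank-one spherical integrals \cite{gm,bg}. The limit is then identified from the Laguerre recurrence, following an idea of Breuer and Duits \cite{bd}.

Section \ref{sec_prelim} collects the standard facts that we use, and Section \ref{sec_proofs} contains the proofs and the Pareto example. One growth estimate is proved in the Appendix.

\section{Preliminaries and Notation}\label{sec_prelim}

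The letters $c,C$ denote positive constants that do not depend on $n$, and estimates are asserted for large $n$. For fixed $D$, the quantities $\TV(m)$, $\sigma=\sigma(m)$ and $\theta=\theta(m)$ are nondecreasing in $m$.

\subsubsection*{Free cumulants}
Note that $a_1=\sum_j\theta_j=m$. In our notation the moment--cumulant formula \cite{ns} reads
\[
\sum_j\theta_j^k=\sum_\pi n^{1-|\pi|}\prod_{B\in\pi}a_{|B|/2},
\]
where $\pi$ runs over the noncrossing partitions of $2k$ points into blocks of even size. In particular,
\begin{equation}\label{eq_a2}
\sum_j\theta_j^2=a_2+2m^2/n .
\end{equation}
If $k\ge2$ is fixed and $a_2,\dots,a_{k-1}$ are bounded, then separating the one-block partition and the pairings gives
\begin{equation}\label{eq_ak}
\sum_j\theta_j^k=a_k+O(m^k/n^{k-1})+O(m/n).
\end{equation}
The generating function form of the formula says that $\xi(u)=1+\frac1n\sum_{k\ge1}a_ku^k$ is the unique power series with constant term $1$ that satisfies
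\begin{equation}\label{eq_xi}
n(\xi-1)=\sum_j\frac{\theta_j\omega}{1-\theta_j\omega},\qquad \omega=u/\xi^2 .
\end{equation}

\subsubsection*{Symmetric functions}
We use \cite[Chapter I, \S\S3--5]{macdonald}. The Schur functions $s_\lambda$ are orthonormal for the Hall inner product, and the adjoint of multiplication by the power sum $p_k$ is $p_k^\perp=k\,\partial/\partial p_k$. Suppose that $\sigma<\infty$, and put
\[
f(u)=\sum_{k\ge2}\frac{a_k}{k}u^k,\qquad A=\sum_{k\ge2}\frac{a_k}{k}p_k,\qquad
M^0(u,v)=\frac{e^{f(u)-f(v)}-1}{u-v}=\sum_{i,b\ge0}M^0_{ib}u^iv^b .
\]
Write $e^{f(u)}=\sum h_ku^k$ and $s_\lambda[f]=\det(h_{\lambda_i-i+j})$. In the Hilbert space completion, the Cauchy identity gives
\begin{equation}\label{eq_cauchy}
e^A=\sum_\lambda s_\lambda[f]\,s_\lambda,\qquad \|A^k\|^2=k!\,\sigma^{2k},\qquad \sum_\lambda s_\lambda[f]^2=e^{\sigma^2}.
\end{equation}
Up to sign, the Taylor coefficients of $e^f$, $e^{-f}$ and $M^0$ are the numbers $s_\lambda[f]$ for rows, columns and hooks, respectively. For each of these three functions, the sum of the squared coefficients is therefore at most $e^{\sigma^2}$.

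\subsubsection*{The characteristic function}
Let $[n]_\lambda=\prod_i (n+\lambda_i-i)!/(n-i)!$. If $T$ is an $m\times m$ matrix and $t=(t_1,\dots,t_m)$ are the eigenvalues of $T^*T$, then
\begin{equation}\label{eq_char}
\E\, e^{2i\re\Tr T^*Y}=\sum_\lambda\frac{s_\lambda(-t)\,s_\lambda(nd_1^2,\dots,nd_n^2)}{[n]_\lambda^2},
\end{equation}
where $\lambda$ has at most $m$ parts. This is the character expansion of the integral over $U$ and $V$; see \cite{sw}. It does not use the normalization of $D$. For $n=m$ it says that the bi-unitary average of $e^{2i\re\Tr T^*Y}$, for a fixed $Y$ with squared singular values $y_k$, is
\begin{equation}\label{eq_bessel}
\mathrm{const}_m\,\frac{\det\big(J_0(2\sqrt{t_jy_k})\big)}{\Delta(t)\Delta(y)},
\end{equation}
where $\Delta$ is the Vandermonde determinant.

\subsubsection*{Laguerre polynomials}
Let $P_l$ be the orthonormal polynomials for $e^{-y}dy$ on $[0,\infty)$, with positive leading coefficients. They satisfy
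\begin{gather}
yP_l=(l+1)P_{l+1}+(2l+1)P_l+lP_{l-1},\label{eq_rec}\\
\int_0^\infty(-t)^le^{-t}J_0(2\sqrt{ty})\,dt=l!\,e^{-y}P_l(y).\notag
\end{gather}
Hence the transform
\[
\TT g(y)=\frac{e^y}{m!}\int_0^\infty(-t)^me^{-t}g(-t/m)J_0(2\sqrt{ty})\,dt
\]
acts on powers by
\begin{equation}\label{eq_T}
\TT u^l=\gamma_lP_{m+l},\qquad \gamma_l=\frac{(m+l)!}{m!\,m^l}\ge1\qquad(l\ge-m).
\end{equation}
Moreover, $\gamma_l=1+O(l^2/m)$ for $|l|\le\sqrt m$.

The eigenvalues $y_1,\dots,y_m$ of $G^*G$ have density $\frac1{m!}\det(P_{m-1-b}(y_k))^2\prod_ke^{-y_k}$, where $0\le b<m$, and $\max_k y_k/m\to4$ in probability as $m\to\infty$. For functions $\psi_0,\dots,\psi_{m-1}$, put
\[
[\psi]=\frac{\det(\psi_b(y_k))}{\det(P_{m-1-b}(y_k))}.
\]
By Andr\'eief's identity, for $0<z\le\infty$,
\begin{equation}\label{eq_andreief}
\E\Big([\psi]\,\overline{[\psi']}\,;\ \max_ky_k\le z\Big)=\det\Big(\int_0^z\psi_b\overline{\psi'_{b'}}\,e^{-y}dy\Big)_{b,b'} .
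\end{equation}
In particular, the random variables $P_\lambda=[(P_{m+\lambda_i-i})_{i=1}^m]$ are orthonormal. Let $\iota$ be the linear contraction that sends $s_\lambda$ to $P_\lambda$ if $\lambda$ has at most $m$ parts, and to $0$ otherwise.

\section{Proofs of Main Results}\label{sec_proofs}

\subsection*{The likelihood ratio}

Let $H(u)=\prod_j(1-\theta_ju)^{-1}$. Define an operator $\Lambda$ on Laurent series by
\[
\Lambda u^l=w_lu^l,\qquad w_l=\Big(\frac{n^l\,n!}{(n+l)!}\Big)^2\quad(l\ge-n),\qquad w_l=0\quad(l<-n).
\]
The series $\Lambda[u^{-j}H]$ converges for all $u\neq0$.

\begin{lemma}[Determinantal form]\label{lemma_lr}
For $0\le b<m$, let $Q_b$ be a linear combination of $u^{-1},\dots,u^{-b-1}$, and let $g_b=e^{-mu}\Lambda[HQ_b]$. Suppose that the coefficient $\varpi_b$ of $u^{-b-1}$ in $g_b$ is nonzero, and that $e^{-t}g_b(-t/m)=O(t^{-3m})$ as $t\to+\infty$. Then the law of $Y$ has the following density with respect to the law of $G$:
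\[
\LL=\frac{[\psi]}{\prod_b\varpi_b},\qquad \psi_b=\frac{\TT g_b}{\gamma_{-b-1}} .
\]
\end{lemma}

\begin{proof}
Put $u_k=-t_k/m$. Since $n^{2|\lambda|}/[n]_\lambda^2=\prod_{i\le m}w_{\lambda_i-i}/w_{-i}$, the right side of \eqref{eq_char} is
\[
\sum_\lambda s_\lambda(u)\,s_\lambda(\theta_1,\dots,\theta_n)\prod_{i\le m}\frac{w_{\lambda_i-i}}{w_{-i}}
=\frac{\det\big(w_{-j}^{-1}\Lambda[u^{-j}H](u_k)\big)_{j,k=1}^m}{\det(u_k^{-j})_{j,k=1}^m},
\]
by the Jacobi--Trudi and Cauchy--Binet formulas. A triangular change of basis turns this into
\[
\frac{\det\big((-t_k)^me^{-t_k}g_b(u_k)\big)}{\prod_b\varpi_b\cdot\det\big((-t_k)^mu_k^{-b-1}\big)} .
\]
The last determinant is a constant multiple of $\Delta(t)$. Lebesgue measure in $T$ induces a multiple of $\Delta(t)^2dt$, so the characteristic function is integrable. By Fourier inversion, \eqref{eq_bessel} and Andr\'eief's identity, $Y$ has the Lebesgue density
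\[
\mathrm{const}_m\,\frac{e^{-\sum y_k}\det(\TT g_b(y_k))}{\Delta(y)\prod_b\varpi_b}.
\]
The characteristic function of $G$ is $e^{-\sum t_k}$, so the same calculation applies to $G$ with $g_b=u^{-b-1}$. Divide the two densities and use \eqref{eq_T}.
\end{proof}

\subsection*{An adapted basis}

Until the proof of Theorem \ref{theo_main}, we assume that $m\to\infty$, $m=o(n)$ and $\theta\le\theta_0<1$. Fix $R>1$ with $R^2\theta_0<1$. Then $\log H=O(m)$ on $|u|\le R^2$. For $z\in\mathbb C^2$, write $z_+=z_1+z_2$, and set
\[
\chi(z)=\sum_{i=1}^2(e^{z_i}-1-z_i),\qquad \Psi_u(z)=n\chi(z)+\log H(ue^{-z_+}).
\]

\begin{lemma}[The critical value]\label{lemma_crit}
For $|u|\le R$, the function $\Psi_u$ has a critical point of size $O(m/n)$ with critical value $mu+f(u)$. Moreover, for $k\ge2$,
\begin{equation}\label{eq_decay}
|a_k|\le CR^{-k}\sum_j\theta_j^2\le CmR^{-k}.
\end{equation}
\end{lemma}

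\begin{proof}
For $\xi$ in a small fixed disc about $1$, the right side of \eqref{eq_xi} and its derivative in $\xi$ are $O(m)$. By the contraction principle, \eqref{eq_xi} has a solution $\xi(u)=1+O(m/n)$, holomorphic on $|u|\le R$. This equation says exactly that $z_1=z_2=\log\xi$ is a critical point. The critical value $F(u)$ satisfies $F(0)=0$ and
\[
uF'(u)=\omega(\log H)'(\omega)=n(\xi-1)=\sum_{k\ge1}a_ku^k .
\]
So $F=mu+f$. Finally, $n(\xi-1)=m\omega+O(\sum\theta_j^2)=mu+O(\sum\theta_j^2)$, because $m^2/n\le\sum\theta_j^2$. Cauchy's estimate gives \eqref{eq_decay}.
\end{proof}

Until the proof of Theorem \ref{theo_main}, we now assume in addition that $\sigma\to\sigma_\infty<\infty$. Put $\rho=R^{1/40}$. We have $|a_k|/k\le C\min(1,mR^{-k})\le Cm^{1/10}R^{-k/10}$ for $k\ge2$. Together with \eqref{eq_a2}, this gives
\begin{equation}\label{eq_standing}
\sup_{|u|\le\rho^3}|f(u)|\le Cm^{1/10},\qquad \sum_j\theta_j^2=o(m),\qquad \sup_{|u|\le R^2}|\log H(u)-mu|=o(m).
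\end{equation}

\begin{lemma}[Construction of the basis]\label{lemma_basis}
There are $Q_b\in\mathrm{span}(u^{-1},\dots,u^{-b-1})$, $0\le b<m$, whose coefficients are uniformly at most $e^{o(m)}$ in modulus, such that $g_b=e^{-mu}\Lambda[HQ_b]$ satisfies $\varpi_b=1+O(e^{-c\sqrt{mn}})$ and
\begin{equation}\label{eq_gb}
g_b(u)=u^{-b-1}+\sum_{i\ge0}M_{ib}u^i+O\big(e^{-c\sqrt{mn}}|u|^{-m}\big),\qquad 0<|u|\le\rho .
\end{equation}
Here
\begin{equation}\label{eq_M}
|M_{ib}|\le e^{Cm^{1/10}}\rho^{-2i-2b},\qquad \sum_{i,b}|M_{ib}-M^0_{ib}|^2\to0 .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: The kernel.}
The integrals of Cauchy and Euler for factorials give
\begin{equation}\label{eq_w}
w_l=\beta_n\int_{[-\pi,\pi]^2}e^{n\chi(is)-ils_+}ds,\qquad
\frac1{w_{-b-1}}=\beta_n'\int_{\R^2}e^{-n\chi(s)-bs_+}ds\quad(0\le b<n).
\end{equation}
The constants $\beta_n=\big(n!\,e^n/(2\pi n^n)\big)^2$ and $\beta_n'=\big(n^ne^{-n}/(n-1)!\big)^2$ are both asymptotic to $n/(2\pi)$. Let $\eps=(m/n)^{1/4}$, so that $n\eps^2=\sqrt{mn}\gg m+\log n$. For $|u|=\rho^3$ and $|v|\le\rho^2$, define
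\[
Q(u,v)=\beta'_n\int_{[-\eps,\eps]^2}\frac{e^{-\Psi_v(s)}}{u-ve^{-s_+}}\,ds,\qquad K(u,v)=\Lambda\big[H(u)Q(u,v)\big],
\]
where $\Lambda$ acts in $u$.

Let $Q_b$ be the coefficient of $v^b$ in $e^{mv}Q(u,v)$. Then $g_b$ is the coefficient of $v^b$ in $e^{-m(u-v)}K(u,v)$. Expanding the denominator shows that $Q_b$ lies in the required span. For $b<m$, Cauchy's estimate and \eqref{eq_standing} bound its coefficients by
\[
e^{2\eps m}\sup_{|v|=1,\ s\in[-\eps,\eps]^2}\big|e^{mv}/H(ve^{-s_+})\big|=e^{o(m)}.
\]

\smallskip\noindent\textbf{Step 2: Saddle point.}
By \eqref{eq_w},
\[
K(u,v)=\beta_n\beta_n'\int_{[-\pi,\pi]^2}\int_{[-\eps,\eps]^2}\frac{e^{\Psi_u(is')-\Psi_v(s)}}{ue^{-is'_+}-ve^{-s_+}}\,ds\,ds' .
\]
The denominator is bounded away from $0$. Since $\re\chi(is')=\cos s_1'+\cos s_2'-2$ and $\log H=O(m)$, restricting $s'$ to $[-\eps,\eps]^2$ changes $K$ by $O(e^{-c\sqrt{mn}})$.

Translate the four segments so that they are centered at the critical points of Lemma \ref{lemma_crit}. The translations have size $O(m/n)=o(\eps)$. On a connecting segment the real part of the exponent is at most $-cn\eps^2+Cm$, so the error is again $O(e^{-c\sqrt{mn}})$.

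In an $O(\eps)$-neighborhood of $0$, the Hessians of $\Psi_u$ and $\Psi_v$ are $n(I+o(1))$. On the translated contour the exponent is therefore
\[
m(u-v)+f(u)-f(v)-\tfrac n2\big(|s|^2+|s'|^2\big)(1+o(1)),
\]
and the denominator is $u-v+o(1)$. The critical values are $O(m)$, so the earlier errors are also negligible in relative terms. Rescaling by $\sqrt n$ and using dominated convergence, we obtain, uniformly in $u$ and $v$,
\begin{equation}\label{eq_K}
e^{-m(u-v)}K(u,v)=e^{f(u)-f(v)}\Big(\frac1{u-v}+o(1)\Big).
\end{equation}

\smallskip\noindent\textbf{Step 3: Negative powers.}
For $|v'|<\rho^3$, the function $(H(u)/H(v')-1)/(u-v')$ is holomorphic on $|u|\le\rho^3$. Hence the part of $K$ with negative powers of $u$ is $\sum_{b\ge0}\varpi_bv^bu^{-b-1}$, where
\[
\varpi_b=w_{-b-1}\,\beta_n'\int_{[-\eps,\eps]^2}e^{-n\chi(s)-bs_+}ds .
\]
For $b<m$ this is the coefficient of $u^{-b-1}$ in $g_b$. For $b<n$, \eqref{eq_w} shows that $\varpi_b=\P(|\log(\Gamma/n)|\le\eps)^2$, where $\Gamma$ is a gamma variable with shape $n-b$. For $b\ge n$ we have $\varpi_b=0$. Thus $0\le\varpi_b\le1$, and Chernoff's bound gives $1-\varpi_b=O(e^{-cn\eps^2})$ for $b\le\eps n/4$, which includes all $b<m$. Since $|v/u|\le1/\rho$,
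\[
K_-(u,v):=\sum_{b\ge0}(\varpi_b-1)v^bu^{-b-1}=O(e^{-c\sqrt{mn}}).
\]

\smallskip\noindent\textbf{Step 4: The matrix $M$.}
By Step 3, the function
\[
M(u,v)=e^{-m(u-v)}\big(K-K_-\big)(u,v)-\frac1{u-v}
\]
extends holomorphically to the bidisc $|u|\le\rho^3$, $|v|\le\rho^2$. Let $M_{ib}$ be its Taylor coefficients. The error term in \eqref{eq_gb} is exactly
\[
e^{-mu}\sum_{j\le b}\frac{m^{b-j}}{(b-j)!}(\varpi_j-1)u^{-j-1},
\]
and it has the stated size.

By \eqref{eq_K}, $M-M^0=e^{f(u)-f(v)}\mathcal E(u,v)$, where $\mathcal E$ is holomorphic on the bidisc and is $o(1)$ for $|u|=\rho^3$. By the maximum principle it is $o(1)$ throughout. Cauchy's estimate and \eqref{eq_standing} give the first bound in \eqref{eq_M}. Parseval's identity on the unit torus, with the bounds after \eqref{eq_cauchy}, gives $\sum|M_{ib}-M_{ib}^0|^2\le e^{2\sigma^2}\sup|\mathcal E|^2\to0$.
\end{proof}

From now on, $g_b$ denotes these functions. Outside the disc we need only a rough estimate. For $0<\nu\le1/10$, let
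\[
E_\nu(\eta)=\frac{1-3\nu}{\nu}\log(1+\nu\eta),\qquad\eta\ge0 .
\]
The function $\eta-E_\nu(\eta)$ is increasing, and $E_\nu(\eta)\uparrow\eta$ locally uniformly as $\nu\downarrow0$.

\begin{lemma}[Growth in a parabola]\label{lemma_growth}
Fix $\nu\in(0,1/10]$. For large $n$, all $b<m$, and all $u$ with $|u|\ge1$ and $(\re\sqrt u)^2\le\rho$,
\[
|g_b(u)|\le\exp\big(m\,[\,\nu+|u|-E_\nu(|u|)\,]\big).
\]
\end{lemma}

The proof is in the Appendix. In particular, $e^{-t}g_b(-t/m)=O(t^{-7m})$, so Lemma \ref{lemma_lr} applies.

\subsection*{The limit of the likelihood ratio}

In this subsection, probabilities and expectations refer to the law of $G$.

\begin{propo}\label{propo_approx}
$\LL-\iota(e^A)\to0$ in probability.
\end{propo}

\begin{proof}
Let $N=\lceil m^{1/5}\rceil$, and put
\[
\tilde g_b(u)=u^{-b-1}+\mathbf 1_{b<N}\sum_{i<N}M_{ib}u^i,\qquad r_b=g_b-\tilde g_b .
\]

\smallskip\noindent\textbf{Step 1: The remainder.} We claim that
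\begin{equation}\label{eq_rem}
e^{-y/2}|\TT r_b(y)|\le e^{-cN},\qquad 0\le y\le4\rho m .
\end{equation}
Writing $J_0$ as an average over a circle gives
\[
\TT r_b(y)=\frac{e^y}{\pi\,m!}\int_{\R^2}(mu)^me^{mu}r_b(u)\,e^{2iz_1\sqrt y}\,dz,\qquad u=-\frac{z_1^2+z_2^2}{m}.
\]
The integrand is entire in $z_1$. Replace $z_1$ by $z_1+i\sqrt y/2$, and for real $z$ put $\eta=(z_1^2+z_2^2+y/4)/m$. After the shift,
\[
|u|\le\eta,\qquad \re u=\frac y{2m}-\eta,\qquad (\re\sqrt u)^2=\frac{|u|+\re u}2\le\frac y{4m}\le\rho .
\]
The last bound also holds for smaller shifts, so Lemma \ref{lemma_growth} justifies moving the contour. We get
\[
e^{-y/2}|\TT r_b(y)|\le\frac{m^m}{m!}\int_{\R^2}e^{-m\eta}\,|u^mr_b(u)|\,\frac{dz}\pi .
\]
The image of $dz/\pi$ under $\eta$ is at most $m\,d\eta$. Also, $\frac{m^{m+1}}{m!}\int_0^\infty\eta^me^{-m\eta}d\eta=1$ and $m^m/m!\le e^m$.

Where $|u|\le\rho$, Lemma \ref{lemma_basis} gives $|u^mr_b(u)|\le e^{-cN}\eta^m+e^{-c\sqrt{mn}}$. This region contributes $O(e^{-cN})$.

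Where $|u|>\rho$, we have $\eta>\rho$ and $|\tilde g_b(u)|\le CN\eta^N$. By Lemma \ref{lemma_growth}, this region contributes at most
\[
m\int_\rho^\infty\Big(e^{m[1+\log\eta+\nu-E_\nu(\eta)]}+CN\eta^Ne^{m[1+\log\eta-\eta]}\Big)d\eta .
\]
For small fixed $\nu$, both square brackets are at most $-c(1+\log\eta)$ on $[\rho,\infty)$. For large $\eta$ this follows from $E_\nu(\eta)\ge7\log(1+\eta/10)$. On a compact interval it follows from $E_\nu(\eta)\to\eta$ and $1+\log\eta<\eta$. The contribution is thus $O(e^{-cm})$, which proves \eqref{eq_rem}.

\smallskip\noindent\textbf{Step 2: Comparing determinants.}
For a Hilbert--Schmidt matrix $B=(B_{ib})_{i\ge0,\,0\le b<m}$, let
\[
Z(B)=\Big[\Big(P_{m-1-b}+\sum_iB_{ib}P_{m+i}\Big)_{b}\Big].
\]
Put $\tilde\psi_b=\TT\tilde g_b/\gamma_{-b-1}$. By \eqref{eq_T}, $[\tilde\psi]=Z(\tilde M)$ with $\tilde M_{ib}=\mathbf 1_{i,b<N}M_{ib}\gamma_i/\gamma_{-b-1}$. Restrict $M^0$ to the columns $b<m$. Since $N^2/m\to0$, \eqref{eq_M} shows that $\|\tilde M-M^0\|_{HS}\to0$. Both matrices have bounded Hilbert--Schmidt norm.

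The event $\Omega=\{\max_ky_k\le4\rho m\}$ has probability tending to $1$. By \eqref{eq_rem}, $\psi_b-\tilde\psi_b$ has norm at most $e^{-cN}$ in $L^2([0,4\rho m],e^{-y}dy)$. Replace the functions one at a time, and apply \eqref{eq_andreief} and Hadamard's inequality. With $\|\tilde\psi_b\|\ge1$ denoting the norm on the whole half-line,
\[
\big\|([\psi]-[\tilde\psi])\mathbf 1_\Omega\big\|_2\le me^{-cN}\prod_b\big(\|\tilde\psi_b\|+e^{-cN}\big)\to0,
\]
because $\prod_b\|\tilde\psi_b\|^2\le\exp\|\tilde M\|_{HS}^2$.

Next, \eqref{eq_andreief} gives $\E\,Z(B)\overline{Z(B')}=\det(I+B'^*B)$. The map $S\mapsto\det(I+S)$ is Lipschitz on bounded sets in the trace norm, uniformly in the dimension. Hence $\|Z(\tilde M)-Z(M^0)\|_2\to0$. As $\prod_b\varpi_b\to1$, we conclude that $\LL-Z(M^0)\to0$ in probability.

\smallskip\noindent\textbf{Step 3: Identifying $Z(M^0)$.}
The series $u^{-b-1}+\sum_iM_{ib}^0u^i$ is the coefficient of $v^b$ in $e^{f(u)-f(v)}/(u-v)$. These series are therefore obtained from $e^{f(u)}u^{-b-1}$, $0\le b<m$, by a unitriangular change of basis. Substituting $P_{m+l}$ for $u^l$ and applying the Cauchy--Binet formula gives $Z(M^0)=\sum_\lambda s_\lambda[f]P_\lambda=\iota(e^A)$.
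\end{proof}

\begin{propo}\label{propo_lognormal}
$\iota(e^A)$ converges in law to $\exp(\sigma_\infty\mathcal N-\sigma_\infty^2/2)$, where $\mathcal N$ is standard normal.
\end{propo}

\begin{proof}
Let $\ell=\lceil\log^2m\rceil$, and obtain $A_\ell$ and $\sigma_\ell$ from $A$ and $\sigma$ by keeping the indices up to $\ell$. By \eqref{eq_decay},
\[
\|e^A-e^{A_\ell}\|^2=e^{\sigma^2}-e^{\sigma_\ell^2}\to0 .
\]
Put $W_k=\iota(A_\ell^k)$. Let $C_j$ be the Chebyshev polynomial with $C_j(z+z^{-1})=z^j+z^{-j}$, and set
\[
q=\sum_{j=2}^\ell\frac{a_j}{j}C_j,\qquad S=\sum_iq(y_i/m-2)-\E\sum_iq(y_i/m-2).
\]
We claim that for each fixed $k\ge0$,
\begin{equation}\label{eq_hermite}
\big\|SW_k-W_{k+1}-k\sigma_\ell^2W_{k-1}\big\|_2\to0 .
\end{equation}

Encode a partition $\lambda$ with $|\lambda|\le k\ell$ by particles at the sites $m+\lambda_i-i$, $1\le i\le m$. All sites below $m-k\ell$ are occupied, and all sites above $m+k\ell$ are empty. Let $\mathsf J$ be the Jacobi matrix of multiplication by $y/m-2$ in the basis $(P_l)$. By multilinearity of the determinant, multiplying $P_\lambda$ by $S$ moves one particle from a site $l$ to an empty site $l'$, with weight $q(\mathsf J)_{l'l}$ and the sign of the reordering. There is also the diagonal term
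\[
\sum_{l\text{ occupied}}q(\mathsf J)_{ll}-\sum_{l<m}q(\mathsf J)_{ll}.
\]
After cancellation in this term, only sites within $(k+1)\ell$ of $m$ are involved. The corresponding entries of $q(\mathsf J)$ depend only on the section of $\mathsf J$ to $|l-m|\le(k+3)\ell$.

By \eqref{eq_rec}, this section differs by $O(\ell/m)$ in norm from that of the matrix $\mathsf J^0$ with ones next to the diagonal and zeros elsewhere. On an interval containing the spectra of both sections, $|C_j'|\le Cj^2$ for $j\le\ell$, so $|q'|\le C\ell^3$. A Lipschitz function of Hermitian matrices is Lipschitz in the Hilbert--Schmidt norm, with the same constant. Thus the relevant entries of $q(\mathsf J)-q(\mathsf J^0)$ are $O(\ell^C/m)$.

The resulting error matrix, indexed by partitions, has $O(\ell^2)$ nonzero entries in each row and column, so its norm tends to $0$. With $\mathsf J^0$ in place of $\mathsf J$, the diagonal term vanishes, and a move by $\pm j$ has weight $a_j/j$ for $2\le j\le\ell$ and weight $0$ otherwise. By the Murnaghan--Nakayama rule, this is the action of $A_\ell+A_\ell^\perp$. Since $A_\ell^\perp A_\ell^k=k\sigma_\ell^2A_\ell^{k-1}$, \eqref{eq_hermite} follows.

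The case $k=0$ shows that $S$ is tight. By induction, $W_k-\mathrm{He}_k(S)\to0$ in probability, where $\mathrm{He}_k$ are the monic Hermite polynomials for the variance $\sigma_\infty^2$. For $k\ge1$, the variable $W_k$ is centered and bounded in $L^2$. Any subsequential limit $S_\infty$ of $S$ therefore satisfies $\E\,\mathrm{He}_k(S_\infty)=0$ for all $k\ge1$. It has the moments, and hence the law, of $\sigma_\infty\mathcal N$.

Finally, $\|W_k\|_2\le\sqrt{k!}\,\sigma^k$ by \eqref{eq_cauchy}. We may thus pass to the limit term by term in $\iota(e^{A_\ell})=\sum_kW_k/k!$, and $\sum_k\mathrm{He}_k(S_\infty)/k!=\exp(S_\infty-\sigma_\infty^2/2)$.
\end{proof}

\subsection*{Proof of Theorem \ref{theo_main}}

\begin{proof}
We may pass to subsequences, so assume that $\sigma$ and $\theta$ converge in $[0,\infty]$.

\smallskip\noindent\textbf{Case 1: $\lim\theta<1$ and $\sigma\to\sigma_\infty<\infty$.}
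By Propositions \ref{propo_approx} and \ref{propo_lognormal},
\[
\TV(m)=\E(1-\LL)_+\to\E\big(1-e^{\sigma_\infty\mathcal N-\sigma_\infty^2/2}\big)_+=2\Phi(\sigma_\infty/2)-1 .
\]

\smallskip\noindent\textbf{Case 2: $\lim\theta<1$ and $\sigma\to\infty$.}
Fix $B>0$, and let $m'\le m$ be the least size with $\sigma(m')>B$. By \eqref{eq_decay}, for $k\ge2$,
\[
|a_k(m')|=(m'/m)^k|a_k(m)|\le C(m'^2/m)R^{-k}.
\]
This forces $m'\ge c\sqrt m\to\infty$. Splitting the series for $\sigma(m')^2$ at $k=m'$ gives
\[
\sigma(m')^2\le\Big(\frac{m'}{m'-1}\Big)^{2m'}\sigma(m'-1)^2+o(1)=O(1).
\]
Case 1 applies to $m'$ along subsequences, so $\liminf\TV(m)\ge2\Phi(B/2)-1$. Now let $B\to\infty$. This completes the proof under (b).

\smallskip\noindent\textbf{Case 3: (a) holds, $\lim\theta\ge1$, and $n/\|D\|^2\to\infty$.}
Fix $\vartheta\in(0,1)$ and let $m'=\lfloor\vartheta n/\|D\|^2\rfloor$. Then $m'\le m$ eventually, $m'\to\infty$, and $\theta(m')\to\vartheta$. So \eqref{eq_main} holds for $m'$. Along any subsequence on which $\sigma(m')$ is bounded, \eqref{eq_ak} gives $a_k(m')\ge\vartheta^k-o(1)$ for each fixed $k>1/\delta$. Consequently,
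\[
\liminf\sigma(m')^2\ge\sum_{k>1/\delta}\vartheta^{2k}/k .
\]
Letting $\vartheta\uparrow1$ and using monotonicity, we get $\sigma(m)\to\infty$ and $\TV(m)\to1$.

\smallskip\noindent\textbf{Case 4: (a) holds and $\|D\|^2\ge cn$.}
Now $\theta\ge cm$, so $a_2\to\infty$ by \eqref{eq_a2}. Say $d_1=\|D\|$. Let $p$ and $p'$ consist of the first $m$ coordinates of the first columns of $U$ and $V^*$, respectively. Multiplying the first column of $U$ by an independent uniform phase $e^{i\phi}$ does not change the law of $Y$. After doing so,
\[
\|Y\|\ge\frac{|p^*Yp'|}{\|p\|\|p'\|}=\Big|e^{i\phi}\sqrt n\,d_1\|p\|\|p'\|+z\Big|,
\]
where $z$ does not depend on $\phi$. In probability, $\sqrt n\,d_1\|p\|\|p'\|\sim\sqrt{\theta m}$. Thus $\|Y\|/\sqrt m\to\infty$ in probability, whereas $\|G\|/\sqrt m\to2$. So $\TV(m)\to1$.
\end{proof}

\subsection*{Proof of Proposition \ref{propo_linear}}

\begin{proof}
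Suppose that $\TV(m)\to0$ and $m/n\to\tau>0$ along a subsequence. Every $m\times m$ submatrix of $X$ has the law of $Y$. Divide $X$ into $\lceil n/m\rceil^2$ blocks with sides at most $m$. With positive probability they all have norm at most $3\sqrt m$. Hence $\|D\|=O(1)$, and we may assume that $\frac1n\sum d_j^4$ converges to a number $\mu$.

Let $y$ now denote the eigenvalues of $Y^*Y$. Compare \eqref{eq_char} with the same formula in dimension $m$, conditionally on $y$. This gives
\[
\E s_\lambda(y)=\big([m]_\lambda/[n]_\lambda\big)^2s_\lambda(nd_1^2,\dots,nd_n^2).
\]
In particular $\E p_1(y)=m^2$. Using $s_{(2)},s_{(1,1)}=(p_1^2\pm p_2)/2$, we also find
\[
\frac{\E p_2(y)}{m^3}\to2(1-\tau)+\tau\mu,\qquad
\frac{\E(p_1(y)-m^2)^2}{m^2}\to(1-\tau)(1-3\tau+2\tau\mu).
\]
For $G$, and therefore for $Y$, the variable $p_2/m^3$ tends to $2$ in probability and $(p_1-m^2)/m$ is asymptotically standard normal. For $Y$ the variable $p_2/m^3$ is bounded, so $\mu=2$. The second limit is then $1-\tau^2<1$, which contradicts Fatou's lemma.
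\end{proof}

\subsection*{Proofs of Corollary \ref{coro_bounded} and Theorem \ref{theo_r}}

\begin{proof}[Proof of Corollary \ref{coro_bounded}]
The $j$-th moments of $D$ and $|x|$ differ by at most $C^j/n$. The number of noncrossing partitions and their M\"obius function grow at most exponentially. Hence $|\kappa_j(x)|\le C^j$ and $|\kappa_j-\kappa_j(x)|\le C^j/n$, so that
\[
\big|a_j-n(m/n)^j\kappa_j(x)\big|\le(Cm/n)^j .
\]
If $m=o(n)$, then $\theta\to0$. The variable $x$ is circular exactly when $\kappa_j(x)=0$ for all $j\ge2$. In that case $\sigma\to0$, and we apply Theorem \ref{theo_main}(b) and Proposition \ref{propo_linear}. Otherwise, for $0<\tau<\infty$, we have $\sigma\to|\kappa_k(x)|\tau^k/\sqrt k$. Sizes $m$ that do not tend to infinity, and the values $\tau=0,\infty$, are handled by monotonicity.

To realize a given $k$, let the symmetrized law of $|x|$ be
\begin{equation}\label{eq_path}
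\frac2{k+1}\sum_{j=1}^k\sin^2\Big(\frac{\pi j}{k+1}\Big)\,\delta_{2\cos(\pi j/(k+1))} .
\end{equation}
This is the Gauss quadrature for the semicircle law, and it is the spectral measure at an endpoint of the path with $k$ vertices. Its moment of order $2j$ counts the Dyck paths of length $2j$ and height less than $k$. That count is the Catalan number for $j<k$, and one less than the Catalan number for $j=k$. Thus $\kappa_j(x)=0$ for $2\le j<k$, and $\kappa_k(x)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_r}]
For (B), take $k=2r$ in \eqref{eq_path}. The law of $|x|$ has $r$ atoms, and Corollary \ref{coro_bounded} applies to its normalized quantiles.

For (A), consider the Hankel determinant
\[
\det\Big(\frac1n\Tr D^{2(i+j)}\Big)_{0\le i,j\le r}.
\]
It vanishes, because $D^2$ has at most $r$ distinct eigenvalues. It is also a fixed polynomial in $\kappa_2,\dots,\kappa_{2r}$. At the origin this polynomial is a Hankel determinant of Catalan numbers, which equals $1$. Hence $\max_{2\le k\le2r}|\kappa_k|\ge c_r$ for a constant $c_r>0$ that depends only on $r$, and
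\[
\sigma\ge\frac{c_r}{\sqrt{2r}}\,\frac{m^{2r}}{n^{2r-1}} .
\]
By monotonicity we may assume that $m\le n^{1-1/(4r)}$. Then $\sigma\to\infty$, and Theorem \ref{theo_main}(a) gives $\TV(m)\to1$.
\end{proof}

\subsubsection*{Example: finite variance and a heavy tail}

Fix $\alpha\in(2,4)$ and let $d_j$ be proportional to $j^{-1/\alpha}$, with $\sum d_j^2=n$. The empirical measure of the $d_j$ converges to a Pareto law with index $\alpha$ and second moment $1$. The corresponding $R$-diagonal variable satisfies the hypothesis of the circular law in \cite{kargin}.

\begin{propo}\label{propo_pareto}
For this $D$, suppose that $(1-2/\alpha)\,m/n^{1-2/\alpha}\to\vartheta\in(0,\infty)$. If $\vartheta\ge1$, then $\TV(m)\to1$. If $\vartheta<1$, then $\TV(m)\to2\Phi(\sigma_\infty/2)-1$, where
\[
\sigma_\infty^2=\sum_{k\ge2}\frac{\zeta(2k/\alpha)^2}{k}\,\vartheta^{2k}
\]
and $\zeta$ is the Riemann zeta function.
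\end{propo}

\begin{proof}
We have $\theta_j=\theta j^{-2/\alpha}$ and $\theta\to\vartheta$, and Theorem \ref{theo_main}(a) applies. This settles the case $\vartheta\ge1$. Let $\vartheta<1$. Since $m^2/n\to0$, induction on $k$ in \eqref{eq_ak} gives $a_k\to\zeta(2k/\alpha)\vartheta^k$. The sum $\sum_j\theta_j^2$ is bounded, so \eqref{eq_decay} allows us to pass to the limit in the series for $\sigma^2$.
\end{proof}

As $\alpha\downarrow2$, the exponent $1-2/\alpha$ tends to $0$. Thus a finite second moment, which suffices for the circular law, does not give a Gaussian approximation in total variation at $m=n^\eps$ for any $\eps>0$.

\appendix

\section{Proof of Lemma \ref{lemma_growth}}

\begin{proof}
Write $\sqrt u=p+iq$, so that $p^2\le\rho$ and $\theta_kp^2\le\theta_0\rho<1$ for all $k$. The power series of the Bessel function $I_0$ gives, for $1\le j\le m$,
\[
\Lambda[u^{-j}H](u)=\frac{n!^2}{n^{2n}}\,\frac{u^{-j}}{2\pi i}\oint\frac{I_0(2nz)\,z^{2j-1}}{\prod_{k=1}^n(z^2-\theta_ku)}\,dz,
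\]
where the contour is a large circle. The poles lie in the strip $|\re z|<1$. In its closure, $|I_0(2nz)|\le I_0(2n)$, so we can move the contour to the lines $\re z=\pm1$. By Stirling's formula and $I_0(2n)\sim e^{2n}/\sqrt{4\pi n}$, for $|u|\ge1$ we get
\begin{equation}\label{eq_lines}
|\Lambda[u^{-j}H](u)|\le C\sqrt n\int_\R\frac{(1+s^2)^m\,ds}{\prod_k|(1+is)^2-\theta_ku|}.
\end{equation}

Put $p_k=\sqrt{\theta_k}\,p$ and $q_k=\sqrt{\theta_k}\,q$. Then
\begin{align*}
|(1+is)^2-\theta_ku|^2&=\big((1-p_k)^2+(s-q_k)^2\big)\big((1+p_k)^2+(s+q_k)^2\big)\\
&\ge(1-p_k^2)^2\Big(1+\frac{2(s^2+q_k^2)}{(1+|p_k|)^2}\Big)\\
&\ge(1-p_k^2)^2\Big(1+\frac{s^2}2\Big)^{\nu}\Big(1+\frac{2q_k^2}{(1+|p_k|)^2}\Big)^{1-\nu}.
\end{align*}
We take square roots and estimate the three resulting products over $k$.

First, $\prod_k(1-p_k^2)^{-1}=e^{mp^2+o(m)}$ by \eqref{eq_standing}.

Second, since $m=o(n)$ and $1+s^2\le(1+s^2/2)^2$,
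\[
\sqrt n\int_\R(1+s^2)^m(1+s^2/2)^{-\nu n/2}\,ds=O(1).
\]

Third, consider the indices with $\theta_k\le\nu^2/(4\rho)$. Their $\theta_k$ add up to at least $(1-\nu)m$, because $\sum\theta_k^2=o(m)$. For these indices, $(1+|p_k|)^{-2}\ge1-\nu$ and $2\theta_k\le\nu$. Concavity of the logarithm gives
\[
\log\Big(1+\frac{2q_k^2}{(1+|p_k|)^2}\Big)\ge\frac{2(1-\nu)\theta_k}{\nu}\log(1+\nu q^2).
\]
The factors with other indices are at least $1$. As $(1-\nu)^3\ge1-3\nu$, the third product is at least $\exp(mE_\nu(q^2))$.

Substituting in \eqref{eq_lines},
\[
|\Lambda[u^{-j}H](u)|\le\exp\big(m[p^2-E_\nu(q^2)+o(1)]\big).
\]
The coefficients of $Q_b$ are at most $e^{o(m)}$, and $|e^{-mu}|=e^{m(q^2-p^2)}$. Therefore
\[
|g_b(u)|\le\exp\big(m[q^2-E_\nu(q^2)+o(1)]\big),
\]
uniformly in $b$ and $u$. The lemma follows, since $q^2\le|u|$ and $\eta-E_\nu(\eta)$ is increasing.
\end{proof}

\end{document}
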